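# A Quarter of the Logit Scale: Sharp Prompt-Length Laws for In-Context Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Li interpret in-context learning (ICL) as knowledge distillation (KD): an attention head is a student that learns its own value map from the prompt. They give upper bounds on generalization error and on the effect of prompt shift. We determine the worst case of both quantities for the softmax student, and we find the prompt length it needs. Suppose that keys have squared norm at most $\rho$. For the KD risk to lie within $\varepsilon$ of its infinite-prompt value with probability $1-\delta$,

$$\Theta\Big(\frac{e^{\rho}}{\varepsilon}+\frac{e^{\rho/4}\log(1/\delta)}{\varepsilon^2}\Big)$$

demonstrations are sufficient and, in the worst case, necessary. The second term comes from an exact inequality: every column of an attention matrix with tied queries and keys sums to at most $e^{\rho/4}$. For normalized keys we obtain the corresponding law in every dimension $r\ge3$, with absolute constants, and identify an extremal distribution as the exit law of a killed Brownian motion. We also show that the optimal constant in the covering lemma of Gaussian kernel regression is $(4/3)^{r/2}$.

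## 1 Introduction

A Transformer can adapt to a task by reading demonstrations while its weights stay frozen. One explanation is that attention trains a hidden linear model on the demonstrations [RL24]. Li, Liu and Li [LLL25] view this training as knowledge distillation. Their teacher is the value map $x\mapsto W^Vx$. Their student is linear in the softmax features of the key $W^Kx$. They prove a Rademacher bound for this student and bound its bias by a maximum mean discrepancy (MMD).

These bounds involve the norm of the softmax features, which is exponential in the logit scale. General estimates for attention on long prompts also contain exponential factors or slow rates [BLPV25, BB25].¹ They do not show which exponential factors distillation really requires.

To find out, we use a special property of the distillation view. The student is evaluated at a *key*, so its attention kernel is positive definite, and queries follow the same law as demonstrations. Tokens that are all similar to one demonstration must then be similar to each other. This limits the attention that the demonstration can draw from them.

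We make two contributions. First, we compute this limit exactly (Theorem 3.1). From it we derive matching bounds for the convergence of the KD risk, jointly in prompt length, logit scale, key dimension and confidence (Theorem 3.2). We also find the worst-case generalization gap (Theorem 3.3). Second, we show that the same limit is the price of prompt shift in total variation (Theorem 4.1), whereas shift in MMD costs no exponential factor (Theorem 4.2).

¹ Appendix A compares our results with earlier work and credits the tools we borrow.

## 2 Preliminary

### 2.1 In-Context Distillation: Definitions and Setup

**Tokens.** A token $x$ has key $k_x=W^Kx\in\mathbb R^r$ and value $v_x=W^Vx$. We absorb the softmax temperature into $W^K$ and scale the values so that $\|v_x\|\le1$. Write

$$K(x,y)=e^{\langle k_x,k_y\rangle}=\langle\phi(k_x),\phi(k_y)\rangle,$$

where $\phi$ is the feature map of the softmax kernel.

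**Student and Risk.** For a prompt distribution $Q$ and a target distribution $\mathcal D$, put

$$Z_Q(x)=\int K(x,y)\,dQ(y),\qquad f_Q(x)=\frac{\int K(x,y)v_y\,dQ(y)}{Z_Q(x)},\qquad L(Q)=\mathbb E_{x\sim\mathcal D}\|f_Q(x)-v_x\|^2 .$$

We identify a prompt $S=(x_1,\dots,x_N)$ with its empirical distribution. Its empirical risk is $\hat L(S)=\frac1N\sum_i\|f_S(x_i)-v_{x_i}\|^2$. Random prompts are i.i.d. from $\mathcal D$.

Thus $f_S(x)=W_0\phi(k_x)$, where $W_0=\frac1{D'}\sum_iv_{x_i}\phi(k_{x_i})^\top$ is the distilled weight of [LLL25, Theorem 3.1] and $D'=NZ_S(x)$ is the partition function over the demonstrations. The bounds in [LLL25] treat $D'$ as a constant. We keep its dependence on the query, as softmax attention does.

**Key Geometry.** Fix $\rho\ge1$. We treat two settings, each with two parameters $\Lambda$ and $H$.

- *Bounded keys:* $\|k_x\|^2\le\rho$, with $r$ unrestricted. Here $\Lambda=e^\rho$ and $H=e^{\rho/4}$.
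- *Normalized keys:* $\|k_x\|^2=\rho$, with $r\ge3$ fixed. Let $\psi_r(s)=\mathbb E e^{su_1}$ for $u$ uniform on the unit sphere of $\mathbb R^r$. Here

$$\Lambda=\frac{e^\rho}{\psi_r(\rho)},\qquad H=\min_{0\le t\le1/2}\,(1-t^2)^{-r/2}\exp\Big(\frac{\rho(1-2t)^2}{4(1-t)}\Big).\tag{1}$$

Comparing even moments gives $1\le\psi_r(\rho)\le e^{\rho^2/2r}$. The logarithm of the expression minimized in (1) is at least $\rho/4-3\rho t/4+rt^2/2$. Hence, for normalized keys,

$$e^{\rho-\rho^2/(2r)}\le\Lambda\le e^\rho,\qquad e^{\rho/4-9\rho^2/(32r)}\le H\le\min\{e^{\rho/4},(4/3)^{r/2}\}.\tag{2}$$

Taking $r\ge\rho^2$ therefore transfers every lower bound from normalized to bounded keys, up to an absolute constant.

Worst cases are taken over all heads and token distributions in the chosen setting. The symbol $\asymp$ hides only absolute constants. In our lower bounds a token is a pair (key, value) in $\mathbb R^{r+1}$, and $W^K,W^V$ are coordinate projections.

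### 2.2 Connection Between the Partition Function and Linear Students

The following lemma applies to any positive kernel $K(x,y)=\langle\phi_x,\phi_y\rangle$ with bounded features.

**Lemma 2.1 (Weighted Norm Inequality).** *For every probability distribution $P$ and every vector $w$ in feature space,*

$$\int\frac{\langle w,\phi_x\rangle^2}{Z_P(x)}\,dP(x)\le\|w\|^2 .$$

*Equality holds if $w$ is a multiple of $\int\phi_x\,dP(x)$.*

*Proof.* Fix $m>0$. Let $g(x)=\langle w,\phi_x\rangle/Z_P(x)$ where this ratio has absolute value at most $m$, and let $g(x)=0$ elsewhere. Put $J=\int g^2Z_P\,dP$ and $u=\int g(x)\phi_x\,dP(x)$. Then $J=\langle w,u\rangle$, and

$$\|u\|^2=\iint K(x,y)g(x)g(y)\,dP\,dP\le\iint K(x,y)\frac{g(x)^2+g(y)^2}{2}\,dP\,dP=J .$$

So $J\le\|w\|\sqrt J$, and we let $m\to\infty$. If $w=\lambda\int\phi_x\,dP$, both sides equal $\lambda^2\int Z_P\,dP$. ∎

## 3 In-Context Distillation and Prompt Length

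We first bound the attention received by one demonstration. We then deduce the convergence rate of the risk and the size of the generalization gap.

### 3.1 The Attention One Demonstration Can Receive

Define

$$a_P(y)=\int\frac{K(x,y)}{Z_P(x)}\,dP(x).$$

For a prompt $S$, the number $a_S(x_j)$ is the $j$-th column sum of its attention matrix. The trace of that matrix is at most $e^\rho\int Z_S^{-1}dS$. These quantities depend only on keys, so in this subsection we identify a token with its key.

**Theorem 3.1 (Sharp Column Bound).** *In both settings, for every distribution $P$ and every token $y$,*

$$e^\rho\int\frac{dP}{Z_P}\le\Lambda,\qquad a_P(y)\le\min\{H,\Lambda\}.\tag{3}$$

*Fix $h$ with $\|h\|^2=\rho$.*

**(i)** *For bounded keys, $\max_{P,y}a_P(y)=e^{\rho/4}$.*

**(ii)** *For normalized keys, let $B$ be a standard Brownian motion in $\mathbb R^r$ started at $h/2$, and let $\tau$ be its hitting time of the key sphere. Then*

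$$\max_{P,y}a_P(y)=\mathbb E\exp\Big(\frac{\langle B_\tau,h\rangle-\rho\tau}{2}\Big)\in\big[\tfrac34H,\;H\big].$$

**(iii)** *For normalized keys, there is $\alpha\in(1/2,1)$ such that the uniform distribution $\nu$ on the ring $\{k:\|k\|^2=\rho,\ \langle k,h\rangle=\alpha\rho\}$ has $a_\nu(h)\ge\frac34H$. In particular, $H\le\frac43\Lambda$.*

*Sketch of proof.*

*Step 1: Take a square root.* We have $e^{\langle k,y\rangle}=\langle\phi(y/2),\phi(k)\rangle^2$. Lemma 2.1 gives $a_P(y)\le\|\phi(y/2)\|^2=e^{\|y\|^2/4}$.

*Step 2: Use the sphere.* On normalized keys, other vectors $w$ represent the same square root. Gaussian averages of $\phi$ give the bound $H$.

*Step 3: Attain the bound.* Optional stopping represents the square root by a positive measure on the sphere itself. This is the equality case of Lemma 2.1.

Appendix B contains the complete proof. ∎

**Corollary 1 (Optimal Covering Constant).** *For $\kappa(x,y)=e^{-\|x-y\|^2/2}$ on $\mathbb R^r$, $r\ge1$,*

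$$\max_{P,\,y}\int\frac{\kappa(x,y)}{\int\kappa(x,z)\,dP(z)}\,dP(x)=(4/3)^{r/2}.$$

*Proof.* By translation take $y=0$. Let $\gamma=\mathcal N(0,I_r)$, let $\phi_x$ be the features of $\kappa$, and put $w=2^{r/2}\int\phi_x\,d\gamma$. Then $\langle w,\phi_x\rangle=e^{-\|x\|^2/4}=\kappa(x,0)^{1/2}$ and

$$\|w\|^2=2^{r/2}\int e^{-\|x\|^2/4}d\gamma=(4/3)^{r/2}.$$

Lemma 2.1 gives the bound, with equality at $P=\gamma$. ∎

### 3.2 Sharp Convergence Rate of the Distillation Risk

Our lower bound uses two constructions. The first has many nearly isolated keys, each with noisy values.

**Lemma 3.1 (Many Clusters).** *For normalized keys and every $N$, there is a target $\mathcal D$ such that*

$$\Pr\big[L(S)-L(\mathcal D)\ge2^{-14}\min\{1,\Lambda/N\}\big]>1/10 .$$

*Proof.* See Appendix C. ∎

The second has a single token, the hub, whose frequency in the prompt controls the risk.

**Lemma 3.2 (One Hub).** *For normalized keys there are a distribution $\nu$, a token $x_h$ outside its support, and $\theta\in(0,2/3]$ with $H/200\le1/\theta\le2H$ that have the following properties. Put $P_s=(1-s)\nu+s\delta_{x_h}$, $\mathcal D=P_\theta$ and $\ell(s)=L(P_s)$.*

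**(i)** *Every length-$N$ prompt from the support of $\mathcal D$ with $n$ copies of $x_h$ has $L(S)\ge\ell(n/N)$.*

**(ii)** *For $s\in[\theta,1]$, $\ \ell(s)-\ell(\theta)\ge\frac1{10}\min\{1,(s-\theta)/\theta\}$.*

*Proof.* See Appendix D. ∎

Let $\mathcal E(N,\delta)$ be the smallest $\varepsilon$ such that $\Pr[|L(S)-L(\mathcal D)|>\varepsilon]\le\delta$ for all heads and targets in the setting.

**Theorem 3.2 (Prompt-Length Law).** *In both settings, for all $N\ge1$ and $0<\delta\le1/10$,*

$$\mathcal E(N,\delta)\asymp\min\Big\{1,\ \frac\Lambda N+\sqrt{\frac{H\log(1/\delta)}N}\Big\}.$$

*Explicitly, $\mathcal E(N,\delta)\le70\Lambda/N+300\sqrt{H\log(2/\delta)/N}$.*

*Sketch of proof.*

*Step 1: Linearize.* Split $L(S)-L(\mathcal D)$ into a centered linear term and a remainder. The remainder is quadratic in small errors and only linear in large ones. Its mean is $O(\Lambda/N)$.

*Step 2: Concentrate.* Demonstration $x_i$ affects the linear term and our bound on the remainder by $O(a_{\mathcal D}(x_i)/N)$. The variable $a_{\mathcal D}(x_i)$ has mean $1$ and is at most $H$. The total variance is therefore $O(H/N)$.

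*Step 3: Match both terms.* Lemma 3.1 gives the first term. Binomial fluctuations of the hub count in Lemma 3.2 give the second.

Appendix E contains the complete proof. ∎

**Discussion.** For $\varepsilon$ below an absolute constant, the required prompt length is of order $\Lambda/\varepsilon+H\log(1/\delta)/\varepsilon^2$. Keys with unit root-mean-square entries and the usual $1/\sqrt r$ logit scaling have $\rho=\sqrt r$. By (2), they already realize $\Lambda\asymp e^\rho$ and $H\asymp e^{\rho/4}$. At $r=128$, $e^\rho$ is about $8\times10^4$, while $e^{\rho/4}$ is about $17$.

The exponent $1/4$ depends on querying the student with keys. Suppose instead that a separate query map of squared norm at most $\rho$ is allowed. The upper-bound proof then works with $\Lambda=H=e^{2\rho}$. Two tokens with keys $\pm h$ and common query $h$ give $A=G=e^{2\rho}$ in Appendix D. So for $\rho\ge3$ and $N\ge1000e^{2\rho}$, the worst-case deviation is of order $\min\{1,\sqrt{e^{2\rho}\log(1/\delta)/N}\}$. Tying replaces $e^{2\rho}$ in this term by its eighth root.

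### 3.3 Sharp Generalization Gap

**Theorem 3.3 (Generalization Gap of the Softmax Student).** *In both settings, for $N\ge3$,*

$$\sup\Big(\mathbb E\big(L(S)-\hat L(S)\big)^2\Big)^{1/2}\asymp\min\Big\{1,\ \frac\Lambda N+\frac1{\sqrt N}\Big\}.$$

*Sketch of proof.* The trace bound in (3) puts $\hat L(S)$ within $8\Lambda/N$ of the leave-one-out loss. That loss estimates $L(S)$ to order $N^{-1/2}$. Uniform keys with random signs as values attain the trace term. Appendix F contains the complete proof. ∎

**Discussion.** The bound in [LLL25, Theorem 3.2] is of order $(1+BC)^2/\sqrt N$, where $C=e^{\rho/2}$ bounds the features and $B$ bounds the weight. Even with $D'=N$, the distilled weight can have norm $C$, and that bound then needs $N\gtrsim e^{4\rho}$. For the softmax student, the true threshold is $N\asymp e^\rho$. No exponential factor multiplies $N^{-1/2}$.

## 4 The Price of Prompt Shift

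We now allow the prompt distribution $Q$ to differ from $\mathcal D$. Since $\int K(x,y)(v_y-f_Q(x))\,dQ(y)=0$, we have

$$f_Q(x)-f_{\mathcal D}(x)=\frac1{Z_{\mathcal D}(x)}\int K(x,y)\big(v_y-f_Q(x)\big)\,d(Q-\mathcal D)(y).\tag{4}$$

**Theorem 4.1 (Shift in Total Variation).** *In both settings, for $0<\epsilon<1$,*

$$\sup_{\mathrm{TV}(Q,\mathcal D)\le\epsilon}|L(Q)-L(\mathcal D)|\asymp\min\{1,H\epsilon\}.$$

*If $Q=(1-\epsilon)\mathcal D+\epsilon R$, queries from $\mathcal D$ give the component $R$ an average attention share of at most $\epsilon H/(1-\epsilon+\epsilon H)$. For bounded keys this share is attained.*

*Proof.*

*Step 1: Upper bound.* By (4) and (3),

$$\mathbb E_{\mathcal D}\|f_Q-f_{\mathcal D}\|\le2\int a_{\mathcal D}\,d|Q-\mathcal D|\le4H\epsilon .$$

The squared loss is $4$-Lipschitz on the unit ball, so the risk changes by at most $16H\epsilon$. It also changes by at most $4$.

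*Step 2: Lower bound.* In Lemma 3.2 take $Q=P_s$ with $s=\theta+\min\{\epsilon,\theta/2\}$. The risk increases by at least $\min\{1,H\epsilon\}/2000$.

*Step 3: Attention share.* At query $x$ the share is $\epsilon u/(1-\epsilon+\epsilon u)$, where $u=Z_R(x)/Z_{\mathcal D}(x)$. This is increasing and concave in $u$, and $\mathbb E_{\mathcal D}u=\int a_{\mathcal D}\,dR\le H$. Jensen's inequality gives the bound. Equality holds when all target keys equal $h/2$ and all keys of $R$ equal $h$. ∎

The MMD of [LLL25], for bounded tokens, is the Hilbert–Schmidt norm of $M=\int x\,\phi(k_x)^\top d(Q-\mathcal D)(x)$.

**Theorem 4.2 (Shift in MMD).** *With operator norms on the weights,*

$$|L(Q)-L(\mathcal D)|\le4\big(\|W^V\|+\|W^K\|\big)\,\mathrm{MMD}(\mathcal D,Q).$$

*The linear order cannot be improved, and the risk need not increase with the MMD.*

*Proof.*

*Step 1: Control the denominator.* Put $m=\int\phi(k_x)\,d(Q-\mathcal D)$ and $T_j=\int k_x^{\otimes j}\,d(Q-\mathcal D)$. Since $T_0=0$, expanding the exponential gives

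$$\|m\|^2=\sum_{j\ge1}\frac{\|T_j\|^2}{j!}\le\sum_{j\ge1}\frac{\|T_j\|^2}{(j-1)!}=\|W^KM\|_{\rm HS}^2 .$$

*Step 2: Average over queries.* By (4),

$$\|f_Q(x)-f_{\mathcal D}(x)\|\le\frac{\|W^VM\phi(k_x)\|+|\langle m,\phi(k_x)\rangle|}{Z_{\mathcal D}(x)}.$$

Lemma 2.1 with $w=\phi(0)$ gives $\mathbb E_{\mathcal D}Z_{\mathcal D}^{-1}\le1$. Apply Cauchy–Schwarz, then Lemma 2.1 to $m$ and to each row of $W^VM$. The mean of the right side is at most $\|W^VM\|_{\rm HS}+\|m\|$. The Lipschitz constant $4$ completes the bound.

*Step 3: Examples.* In Lemma 3.2, $\mathrm{MMD}(\mathcal D,P_s)$ is a constant multiple of $|s-\theta|$. The function $\ell$ is smooth by (5) below, and $\ell'(\theta)>0$. So the order is linear, and for $s$ slightly below $\theta$ the prompt $P_s$ has lower risk than $\mathcal D$ itself. ∎

**Discussion.** In the worst case, a fraction of order $e^{-\rho/4}$ of foreign demonstrations is necessary and sufficient to capture half of the attention.

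The last sentence of [LLL25, Theorem 4.2] asserts that a smaller MMD never gives a larger risk. This also fails for their constant-step student. Take scalar tokens, $W^K=0$, $W^V=1$, $\mathcal D=\delta_1$ and $2\eta=1/2$. The distilled weight is $\mathbb E_Qx/2$. The matched prompt has risk $1/4$, while $Q=\delta_2$ has risk $0$.

## 5 Discussion and Future Work

Two extremal quantities govern the softmax student. The trace parameter $\Lambda$ sets the finite-prompt bias and the optimism of the empirical risk. The column parameter $H$ sets the fluctuation of the risk and its sensitivity to foreign demonstrations. Our constructions show that neither can be reduced by more than an absolute factor.

These are worst-case results for one head without a causal mask. They measure the distance to the infinite-prompt risk, which need not be small. It remains open how the column bound changes under masking or across layers, and how $e^{\rho/4}$ passes to $e^{2\rho}$ as the query and key maps separate.

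## A Related Works

**Attention on Long Prompts.** The closest convergence results are [BLPV25] and [BB25]. The first proves a uniform bound of order $e^{8R^2\|\Sigma^{1/2}A\|^2}/\sqrt N$, for query radius $R$, sub-Gaussian parameter $\Sigma$ and score matrix $A$. Its prefactor grows with the dimension and with $1/\delta$. Given only our norm bound, the exponential factor is $e^{8\rho^2}$. Both papers also prove slower polynomial rates for averaged errors. Yang [Yan26] obtains sharp rates for Gaussian contexts. These works cover untied heads and unbounded tokens, which our main theorems do not. For the distillation student, Theorem 3.2 gives the distribution-free rate with the optimal dependence on every parameter.

**Selected and Corrupted Tokens.** Liberty, Andoni and Kleiner [LAK26] select $O(\sqrt r\,e^{\rho+o(\rho)}/\varepsilon)$ tokens that preserve attention at all bounded queries. Our demonstrations are sampled, and the error is measured in KD risk. Ghaffari et al. [GFS+26] study context poisoning through the maximum of Gaussian distractor logits. Theorem 4.1 allows arbitrary foreign tokens.

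**Covering Lemmas and Hubs.** Bounding the total weight that one sample receives is a condition in Stone's consistency theorem [Sto77]. Devroye and Krzyżak [DK89] prove such a bound for regular kernels by a covering argument, with a dimension-dependent constant. Corollary 1 gives the optimal constant for the Gaussian kernel. We know of no earlier determination of this constant or of the column bounds in Theorem 3.1. We take the term "hub" from the nearest-neighbor literature [RNI10].

**Borrowed Tools.** The proof of Lemma 2.1 is a Schur test. Its constant-function case, which gives the trace bound, is essentially the known comparison of spread with magnitude and maximum diversity [Wil15, LM16]. We do not claim that case as new. The estimate of $\psi_r$ in Appendix B is a classical Bessel-ratio bound of the type in [Amo74]. The leave-one-out calculation in Appendix F follows [RW78, BE02].

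## B Complete Proof of Theorem 3.1

**Step 1: Bounded keys.** Lemma 2.1 with $w=\phi(0)$ gives $\int Z_P^{-1}dP\le1$. With $w=\phi(y/2)$ it gives $a_P(y)\le e^{\rho/4}$. Equality holds for $P=\delta_{h/2}$ and $y=h$. This proves (3) and (i) for bounded keys.

From now on keys are normalized. By rotation we may take $y=h$.

**Step 2: The bound $\Lambda$.** Let $w$ be the uniform average of $\phi$ over the key sphere, divided by $\psi_r(\rho)$. Then $\langle w,\phi(k)\rangle=1$ on the sphere and $\|w\|^2=1/\psi_r(\rho)$. Lemma 2.1 gives $e^\rho\int Z_P^{-1}dP\le\Lambda$. Since $K\le e^\rho$, also $a_P(h)\le\Lambda$.

**Step 3: The bound $H$.** For $0\le t\le1/2$, let $Y\sim\mathcal N(h/2,tI_r)$ and $w_t=e^{-t\rho/2}\,\mathbb E\phi(Y)$. The mean exists because $\|\phi(Y)\|=e^{\|Y\|^2/2}$ and $t<1$. On the key sphere, $\langle w_t,\phi(k)\rangle=e^{\langle h,k\rangle/2}$. Completing the square gives

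$$\|w_t\|^2=e^{-t\rho}\,\mathbb E e^{\langle h,Y\rangle/2+t\|Y\|^2/2}=(1-t^2)^{-r/2}\exp\Big(\frac{\rho}{4(1-t)}-t\rho\Big).$$

This is the expression minimized in (1). Lemma 2.1 yields $a_P(h)\le H$.

**Step 4: The exact maximum.** For $\|k\|^2=\rho$, the martingale $\exp(\langle B_s,k\rangle-\rho s/2)$ is bounded up to time $\tau$. Define a finite measure on the key sphere by $\mu(E)=\mathbb E[e^{-\rho\tau/2}\mathbf 1\{B_\tau\in E\}]$, and put $w=\int\phi\,d\mu$. Optional stopping gives $\langle w,\phi(k)\rangle=e^{\langle h,k\rangle/2}$ on the sphere. Hence

$$a_P(h)\le\|w\|^2=\int e^{\langle h,k\rangle/2}d\mu(k)=\mathbb E\,e^{(\langle B_\tau,h\rangle-\rho\tau)/2}.$$

By Lemma 2.1, equality holds when $P$ is $\mu$ normalized to mass one.

**Step 5: A spherical estimate.** For $m\ge2$, the function $z\mapsto\psi_m(\|z\|)$ on $\mathbb R^m$ equals its own Laplacian. Therefore $q=\psi_m'/\psi_m\in[0,1)$ satisfies

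$$q'(s)=1-q(s)^2-\frac{m-1}{s}\,q(s).$$

The left side is nonnegative because $\log\psi_m$ is convex. Put $\zeta(t)=(m-1)t/(1-t^2)$, which increases from $0$ to $\infty$ on $[0,1)$. Then $q(s)\le\zeta^{-1}(s)$, and integration gives

$$\log\psi_m(\zeta(t))\le t\zeta(t)-\int_0^t\zeta=t\zeta(t)+\frac{m-1}2\log(1-t^2).$$

**Step 6: The ring.** Take $m=r-1$ and $\alpha=1/(2(1-t))$. Choose $t\in(0,1/2)$ with $\rho(1-\alpha^2)=\zeta(t)$. Such a $t$ exists because the left side is larger at $t=0$ and smaller at $t=1/2$.

On the ring, $K(k,h)=e^{\rho\alpha}$ and $Z_\nu(k)=e^{\rho\alpha^2}\psi_{r-1}(\rho(1-\alpha^2))$. By Step 5,

$$\begin{aligned}\log a_\nu(h)&\ge\rho\big(\alpha-\alpha^2-t(1-\alpha^2)\big)-\tfrac{r-2}2\log(1-t^2)\\&=\frac{\rho(1-2t)^2}{4(1-t)}-\tfrac r2\log(1-t^2)+\log(1-t^2)\ \ge\ \log H+\log\tfrac34 .\end{aligned}$$

This proves (iii) and completes (ii). ∎

## C Proof of Lemma 3.1

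**Step 1: Choose the keys.** Draw $\lceil\Lambda/2\rceil$ independent uniform keys and put $\kappa_{ab}=e^{\langle k_a,k_b\rangle-\rho}$. For $a\ne b$ we have $\mathbb E\kappa_{ab}=1/\Lambda$. By Markov's inequality, each $a$ satisfies $\sum_{b\ne a}\kappa_{ab}\le1$ with probability at least $1/2$.

Fix an outcome in which at least half of the keys satisfy this, and keep only those. If more than $N$ remain, keep $N$ of them. We obtain $M$ keys with

$$\min\{N,\Lambda/4\}\le M\le N,\qquad\sum_a\kappa_{ab}\le2\ \text{ for every }b.$$

Let $\mathcal D$ choose one of these keys uniformly and attach an independent uniform sign as its value. Then $f_{\mathcal D}=0$ and $L(S)-L(\mathcal D)=\mathbb E_xf_S(x)^2$.

**Step 2: Average over the signs.** Given the prompt keys, this difference is a quadratic form $\xi^\top\Gamma\xi$ in independent signs, with $\Gamma\succeq0$. Its mean is $\operatorname{tr}\Gamma$ and its second moment is at most $3(\operatorname{tr}\Gamma)^2$. By the Paley–Zygmund inequality, it is at least $\operatorname{tr}\Gamma/10$ with conditional probability at least $0.27$.

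**Step 3: Bound the trace.** Let $n_a$ count key $k_a$ in the prompt, and put $z_a=\sum_b\kappa_{ab}n_b$. Then $\sum_az_a\le2N$. Query $k_a$ gives weight $1/z_a$ to each of its $n_a$ copies. Put $\mu=N/M\ge1$ and $Y=\frac1M\sum_a(n_a/\mu)^{1/3}$. Hölder's inequality gives

$$\operatorname{tr}\Gamma\ge\frac1M\sum_a\frac{n_a}{z_a^2}\ge\frac{(\sum_an_a^{1/3})^3}{M(2N)^2}=\frac{MY^3}{4N}.$$

By concavity, $Y\le1$. Also $\mathbb En_a^2\le2\mu^2$, so Hölder's inequality gives

$$\mathbb En_a^{1/3}\ge\frac{(\mathbb En_a)^{5/3}}{(\mathbb En_a^2)^{2/3}}\ge2^{-2/3}\mu^{1/3}.$$

Thus $\mathbb EY>5/8$, and $\Pr[Y\ge1/4]\ge1/2$. With probability at least $0.135$, the risk difference is at least $M/(2560N)\ge2^{-14}\min\{1,\Lambda/N\}$. ∎

## D Proof of Lemma 3.2

**Step 1: Reduce to one variable.** Give $x_h$ the key $h$ and the value $1$. All tokens of $\nu$ have value $0$. In both choices of $\nu$ below, $Z_\nu(x)$ and $K(x,x_h)$ are constant on its support. Call these constants $z$ and $z_h$, and put

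$$A=z_h/z,\qquad G=e^\rho/z_h\ge1,\qquad\sigma_A(s)=\frac{As}{1+(A-1)s}.$$

Direct substitution gives

$$\ell(s)=(1-\theta)\,\sigma_A(s)^2+\theta\,\big(1-\sigma_G(s)\big)^2.\tag{5}$$

For a prompt with $n$ hubs, $f_S(x_h)=\sigma_G(n/N)$. For $x\sim\nu$,

$$f_S(x)=\frac{nA}{nA+Y(x)},\qquad Y(x)=\frac1z\sum_{i:\,x_i\ne x_h}K(x,x_i).$$

By symmetry of $K$, $\mathbb E_\nu Y=N-n$ for every such prompt. Since $f_S(x)^2$ is convex in $Y(x)$, Jensen's inequality proves (i).

**Step 2: A strong hub.** Take $\nu$ to be the ring of Theorem 3.1(iii), so that $A=a_\nu(h)\in[\frac34H,H]$. Suppose that $A\ge200$, and set $\theta=1/A$.

On $[\theta,2\theta]$ we have $\sigma_A\ge1/2$ and $\sigma_A'\ge A/9$. Moreover $\sigma_G'(s)\le1/s$, because $1+(G-1)s\ge\max\{1,Gs\}$. On this interval, therefore,

$$\ell'(s)\ge(1-\theta)A/9-2\ge A/10 .$$

For $s\ge2\theta$, the first term of (5) exceeds its value at $\theta$ by at least $(1-\theta)/9$. The second has fallen by at most $\theta$. The net increase is at least $1/10$, which proves (ii).

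**Step 3: The remaining case.** If the ring has $A<200$, then $H<267$. Replace $\nu$ by a point mass at a normalized key $k$ with $\langle k,h\rangle=\rho-\log2$, and set $\theta=2/3$. Now $A=1/2$, $G=2$, and $H/200\le1/\theta\le2H$. For $s\ge2/3$,

$$\ell'(s)=\frac{4s}{3(2-s)^3}-\frac{8(1-s)}{3(1+s)^3}\ge\frac38-\frac{24}{125}>\frac1{10\theta}.$$

This proves (ii). ∎

## E Complete Proof of Theorem 3.2

Write $f=f_{\mathcal D}$, $a=a_{\mathcal D}$ and $\omega(x,y)=K(x,y)/Z_{\mathcal D}(x)$. Let $x,y$ be independent draws from $\mathcal D$. By the definitions and (3),

$$\mathbb E_y\,\omega(x,y)=1,\qquad\mathbb E_x\,\omega(x,y)=a(y)\le H,\qquad\mathbb E\,\omega(x,y)^2\le\mathbb E_x\frac{e^\rho}{Z_{\mathcal D}(x)}\le\Lambda.\tag{6}$$

In particular $\mathbb Ea=1$ and $\mathbb Ea^2\le H$.

**Step 1: Linearize.** Define

$$U(x)=\frac1N\sum_i\omega(x,x_i)\big(v_{x_i}-f(x)\big),\qquad V(x)=\frac1N\sum_i\omega(x,x_i)-1,\qquad b=\sqrt{\|U\|^2+V^2}.$$

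The error $\Delta=f_S-f$ satisfies $\Delta=U-V\Delta$ and $\|\Delta\|\le2$. Hence $\|\Delta\|\le\sqrt5\min\{1,b\}$. Expanding the square gives

$$L(S)-L(\mathcal D)=T+\mathbb E_x\big[\|\Delta\|^2-2V\langle f-v,\Delta\rangle\big],\qquad T=2\,\mathbb E_x\langle f-v,U\rangle .$$

Since $5+4\sqrt5<14$,

$$|L(S)-L(\mathcal D)|\le|T|+14R,\qquad R=\mathbb E_x\min\{b(x),b(x)^2\}.\tag{7}$$

**Step 2: Compute the means.** For each $x$, the pair $(U(x),V(x))$ is an average of i.i.d. centered vectors. So $\mathbb ET=0$, and (6) gives $\mathbb ER\le\mathbb Eb^2\le5\Lambda/N$.

**Step 3: Bound the influence of one demonstration.** Replace $x_i$ by $x_i'$. The pair $(U(x),V(x))$ moves by at most $\sqrt5\,(\omega(x,x_i)+\omega(x,x_i'))/N$. The function $\min\{b,b^2\}$ is $2$-Lipschitz.

Put $d_i=(a(x_i)+a(x_i'))/N$. Then $R$ changes by at most $2\sqrt5\,d_i$, and $T$ changes by at most $8d_i$. So each of $F_\pm=\pm T+14R$ changes by at most $71d_i$.

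Averaging over $x_i'$, the $i$-th Doob martingale difference of $F_\pm$ has absolute value at most

$$71(a(x_i)+1)/N\le142H/N.$$

Its conditional variance is at most $71^2(H+3)/N^2\le142^2H/N^2$.

**Step 4: Concentrate.** Freedman's inequality [Fre75] implies the following. If martingale differences are bounded by $\beta$ and their conditional variances sum to at most $\sigma^2$, their sum exceeds $\sigma\sqrt{2t}+2\beta t/3$ with probability at most $e^{-t}$.

Apply this to $F_+$ and $F_-$ with $t=\log(2/\delta)$. By (7), with probability at least $1-\delta$,

$$|L(S)-L(\mathcal D)|\le\frac{70\Lambda}N+201\sqrt{\frac{Ht}N}+95\,\frac{Ht}N .$$

This gives the stated upper bound when $Ht\le N$. Otherwise the bound is immediate, since risks lie in $[0,4]$.

**Step 5: A binomial lower tail estimate.** Let $n\sim\mathrm{Bin}(N,\theta)$ with $\theta\le2/3$ and $\mu=N\theta\ge1000$. Now put $t=\log(1/\delta)$. We claim that

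$$\Pr\Big[\frac n\mu-1\ge\frac1{11}\min\big\{1,\sqrt{t/\mu}\big\}\Big]>\delta.\tag{8}$$

Suppose first that $t<39$, and let $\sigma^2=\mu(1-\theta)\ge\mu/3$. The Berry–Esseen theorem bounds the normal approximation error by $1/\sigma$. So $\Pr[n\ge\mu+\sigma]\ge0.158-1/\sigma>1/10$. Since $\sigma/\mu\ge\sqrt{t/(117\mu)}$, (8) follows.

Suppose next that $t\ge39$. Put $u=\min\{1/4,\sqrt{t/(13\mu)}\}$, so that $u^2\mu\ge3$, and let $E=\{n\ge(1+u)\mu\}$. Under success probability $(1+2u)\theta\le1$, Chebyshev's inequality gives $E$ probability at least $1/2$. The likelihood ratio of this law to the original one has second moment

$$\Big(1+\frac{4u^2\theta}{1-\theta}\Big)^N\le e^{12u^2\mu}.$$

By Cauchy–Schwarz, $\Pr[E]\ge\frac14e^{-12u^2\mu}>e^{-13u^2\mu}\ge\delta$. This proves (8).

**Step 6: Combine the constructions.** By (2) it suffices to treat normalized keys. Lemma 3.1 gives

$$\mathcal E(N,\delta)\ge2^{-14}\min\{1,\Lambda/N\}.$$

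Take $\theta$ from Lemma 3.2. If $N\theta<1000$, then $N<2000H<3000\Lambda$, and this lower bound is already an absolute constant. Otherwise Lemma 3.2 and (8) give

$$\mathcal E(N,\delta)\ge\frac1{110}\min\Big\{1,\sqrt{\frac{H\log(1/\delta)}{200N}}\Big\}.$$

The larger of the two bounds has the claimed order. ∎

## F Complete Proof of Theorem 3.3

**Step 1: Delete one demonstration.** Suppose a query gives weight $p$ to a demonstration. Deleting that demonstration moves the output by at most $2p$, and the loss by at most $8p$.

Let $S^{-i}$ omit $x_i$, and put

$$g_i=\|f_{S^{-i}}(x_i)-v_{x_i}\|^2-L(S^{-i})\in[-4,4].$$

The self-attention weights sum to at most $\Lambda$ by (3), and the weights of a fresh query sum to $1$. Therefore

$$\Big|\hat L(S)-L(S)-\frac1N\sum_ig_i\Big|\le\frac{8(\Lambda+1)}N .$$

**Step 2: Bound the second moment.** For $j\ne i$, define $g_{ij}$ like $g_i$, with $x_j$ also deleted. It does not depend on $x_j$, while $g_j$ has mean zero given all the other tokens. So $\mathbb Eg_{ij}g_j=0$.

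By exchangeability, an independent query gives $x_j$ mean weight $1/(N-1)$ in $S^{-i}$. Hence $\mathbb E|g_i-g_{ij}|\le16/(N-1)$ and $|\mathbb Eg_ig_j|\le64/(N-1)$. It follows that $\mathbb E(\frac1N\sum_ig_i)^2\le80/N$. The root-mean-square gap is thus at most $16\Lambda/N+9/\sqrt N$, and it is always at most $4$.

**Step 3: Attain the trace term.** Take uniform normalized keys, with independent uniform signs as values. Then $L(S)\ge1$. Let $(p_{ij})$ be the attention matrix of $S$. Since $p_{ij}\le p_{ii}$,

$$\mathbb E[\hat L(S)\mid\text{keys}]=\frac1N\sum_i\Big[(1-p_{ii})^2+\sum_{j\ne i}p_{ij}^2\Big]\le1-\frac1N\sum_ip_{ii}.$$

Jensen's inequality gives $\mathbb Ep_{ii}\ge\Lambda/(\Lambda+N-1)$. So the mean gap is at least $\frac12\min\{1,\Lambda/N\}$.

**Step 4: Attain the sampling term.** Let all keys coincide, and let the values be $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Write $\hat q$ for the fraction of nonzero values in $S$, and $\bar v$ for the mean of all its values. Then

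$$L(S)-\hat L(S)=\tfrac12-\hat q+2\bar v^2\ge\tfrac12-\hat q .$$

The second moment of the gap is at least $\mathbb E(\frac12-\hat q)_+^2=1/(8N)$. Together with Step 3 and (2), this proves the lower bound in both settings. ∎
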